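# A Short Proof of the Query Bounds for AL\*

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm AL\* of Angluin, Eisenstat and Fisman learns an alternating automaton for a regular language with at most $m$ equivalence queries and $O(mn\ell)$ membership queries. Here $n$ and $m$ count the distinct rows and columns of the language's complete observation table, and $\ell$ is the length of the longest counterexample. The proof of the key step was omitted from their paper.

We give a short, complete proof for the same algorithm. If no suffix of a word has a new column, then the target's own answers form the computation of the hypothesis on that word, so the word is classified correctly. The argument uses no normal form for formulas, no minimality of the basis, and no lemma that the hypothesis agrees with the table.

## 1 Introduction

A regular language can be identified by asking a teacher whether given words belong to it and whether given automata recognize it. The algorithm L\* [Angluin, 1987] does this with deterministic automata, and NL\* [Bollig *et al.*, 2009] with non-deterministic ones. Alternating automata (AFAs), whose transitions combine states by both conjunction and disjunction, can be much smaller than either. [Angluin *et al.*, 2015] introduced AL\* to learn them, and their main result (Theorem 5 there) bounds its queries.

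The difficulty is to show that a counterexample brings progress, since it need not create a new state. [Angluin *et al.*, 2015] measure progress by columns. They state that, for a closed and minimal table, some suffix of every counterexample has a new column (Theorem 4 there). They omit the proof, indicating that it compares the states of the hypothesis with the target on increasing suffixes. The progress measure and the use of increasing suffixes are their ideas, and we keep both.

Later analyses of related learners establish more structure. [Berndt *et al.*, 2017] show that AL\* can return a non-residual automaton, and design a learner AL\*\* whose output is always residual. [van Heerdt *et al.*, 2017] treat automata over a monad. They build an automaton on the algebra generated by the rows of a closed and consistent table and show that this algebra grows. Further arguments then pass to generators and remove the consistency check. [Kinoshita and Waga, 2026] extend AL\* to real-time automata. They keep the experiments suffix-closed, use specific DNF formulas, and base termination on a faithfulness theorem, which says that the hypothesis agrees with the table.

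We show that AL\* needs none of these steps. We use the classical view of an AFA as a system of equations, evaluated from the end of the word to its beginning [Brzozowski and Leiss, 1980; Chandra *et al.*, 1981]. A closed table says that the target satisfies the equations of the hypothesis in every known column. Progress follows by reading the two definitions side by side, and the query bounds follow by counting. The proof relies on no earlier result about learning.

## 2 Alternating Automata

We identify a language $L\subseteq\Sigma^*$ with its characteristic function, so $L(w)\in\{0,1\}$. For a finite set $Q$, let $\mathbb B_+(Q)$ be the set of formulas built from the variables $Q$ with $\wedge$ and $\vee$. It will not matter whether constants are allowed. The value of a formula $b$ under an assignment $x\in\{0,1\}^Q$ is written $b(x)$.

An AFA $\mathcal A=(\Sigma,Q,I,\delta,F)$ has an initial formula $I\in\mathbb B_+(Q)$, a formula $\delta(q,\sigma)\in\mathbb B_+(Q)$ for each state and letter, and accepting states $F\subseteq Q$. The vector $x_v\in\{0,1\}^Q$, which records the states that accept the word $v$, is defined by

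$$
x_\epsilon[q]=1\iff q\in F,\qquad\quad x_{\sigma v}[q]=\delta(q,\sigma)(x_v). \tag{1}
$$

The automaton accepts $w$ iff $I(x_w)=1$.

## 3 Learning Alternating Automata

Fix a regular target language $L$. A *membership query* on $w$ returns $L(w)$. An *equivalence query* on $\mathcal A$ returns "yes" if $\mathcal A$ recognizes $L$. Otherwise it returns a *counterexample*, a word that $\mathcal A$ misclassifies.

**Observation tables.** The *complete table* of $L$ has the entry $L(se)$ in row $s$ and column $e$, for all $s,e\in\Sigma^*$. Let $n$ and $m$ be its numbers of distinct rows and distinct columns. They are the sizes of the minimal deterministic automata for $L$ and for its reversal. An *observation table* is the restriction of the complete table to a finite list $S$ of row labels and a finite set $E$ of column labels, called *experiments*, with $\epsilon\in E$.

**Closed tables.** Let $P\subseteq S$ be a set of candidate states. Put

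$$
R=\{\epsilon\}\cup P\cup P\Sigma,\qquad\quad c_v=\big(L(pv)\big)_{p\in P}\quad\text{for } v\in\Sigma^*.
$$

A string $s$ is *expressible over $P$* if some formula $b_s\in\mathbb B_+(P)$ satisfies

$$
L(se)=b_s(c_e)\qquad\text{for all } e\in E. \tag{2}
$$

This property depends on $s$ only through its row over $E$. The table is *closed* if $R\subseteq S$ and every string of $S$ is expressible over $P$.

**From tables to automata.** Given a closed table, choose any formulas $b_s$ satisfying (2). The *hypothesis* is the AFA with states $P$ and

$$
I=b_\epsilon,\qquad \delta(p,\sigma)=b_{p\sigma},\qquad F=P\cap L .
$$

When $\epsilon\in P$, the formula $b_\epsilon$ can be the state $\epsilon$ itself. Deciding expressibility and finding the formulas are finite computations on the table, and cost no queries.

**Old and new strings.** A string $v$ is *old* if some $e\in E$ satisfies $L(sv)=L(se)$ for all $s\in R$. Otherwise $v$ is *new*.

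### 3.1 The learning algorithm

Algorithm 1 is AL\* in this notation. Its treatment of counterexamples refines that of [Maler and Pnueli, 1995] by keeping only the new suffixes.

**Algorithm 1: AL\***

```
P := {ε};  E := {ε};  S := ε followed by the letters of Σ
loop
    if some string of S is not expressible over P then
        add the first such string s to P                        (Add)
        append to S the strings of sΣ that it lacks
    else if some p in P \ {ε} is expressible over P \ {p} then
        remove one such p from P                                (Remove)
    else
        ask an equivalence query on the hypothesis
        if the answer is "yes" then return the hypothesis
        for each suffix v of the counterexample that is not in E
            if v is new then add v to E
```

Missing table entries are filled by membership queries. A suffix $v$ is tested by querying $sv$ for each $s\in R$, and the answers are stored if $v$ joins $E$. The inclusion $R\subseteq S$ always holds, so the table is closed whenever the last branch is reached.

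We have made two details of the original description explicit.

- The original requires $\epsilon\in P$ in a closed table, so we exempt $\epsilon$ from removal. The proof is unchanged if its removal is allowed.
- The original does not say which inexpressible string is added, and we scan the list $S$ in order. This is used only for membership queries, to show that at most $n$ strings ever belong to $P$. The count in [Angluin *et al.*, 2015] relies on the same property, and any selection rule that ensures it will do.

### 3.2 Termination and query complexity

**Theorem 1.** *If the table is closed and every suffix of $w$ is old, then the hypothesis classifies $w$ correctly.*

*Proof.* For $s\in R$, equation (2) mentions only entries of column $e$ in the rows $R$. It therefore remains true with any old string in place of $e$. So for every suffix $\sigma v$ of $w$ and every $p\in P$,

$$
c_{\sigma v}[p]=L(p\sigma v)=b_{p\sigma}(c_v)=\delta(p,\sigma)(c_v).
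$$

Also $c_\epsilon[p]=1$ iff $p\in F$. This is the recursion (1) that defines $x_w$, so $x_w=c_w$. As $w$ is old, $I(x_w)=b_\epsilon(c_w)=L(w)$. □

**Theorem 2.** *For every regular language $L$, the algorithm AL\* halts and returns an AFA for $L$. It asks at most $m$ equivalence queries and at most*

$$
(1+n|\Sigma|)\,\big(1+(m-1)\ell\big)
$$

*membership queries, where $\ell$ is the length of the longest counterexample, or $1$ if there is none. Over a fixed alphabet this is $O(mn\ell)$.*

*Proof.* *Equivalence queries.* By Theorem 1, every counterexample has a new suffix. Processing it thus adds to $E$ a string whose column in the complete table was not yet represented in $E$. One of the $m$ columns is represented from the start. Hence there are at most $m-1$ counterexamples and at most $m$ equivalence queries.

*Termination.* Consider a sequence of consecutive Add and Remove steps, during which $E$ is fixed. An expressible string stays expressible: Add only supplies another variable, and after Remove we can replace the variable $p$ by its formula over $P\setminus\{p\}$. Each added string is inexpressible before its addition and expressible afterwards. So the added strings have pairwise different rows, and there are at most $n$ Add steps. Every other step shrinks $P$, so the sequence is finite. The algorithm therefore always reaches another equivalence query, and eventually receives "yes".

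*Membership queries.* Strings with the same row in the complete table are expressible at the same times. So every string that enters $P$, including $\epsilon$, is the first string of $S$ with its complete row. It remains the first, because $S$ grows only at its end. Thus at most $n$ different strings ever belong to $P$. The list $S$ consists of $\epsilon$ and their one-letter extensions, so $|S|\le 1+n|\Sigma|$ throughout. The algorithm examines the experiment $\epsilon$ and at most $(m-1)\ell$ non-empty suffixes of counterexamples, counted with repetition. For each of these it asks at most one query per string of the final list $S$. Multiplying gives the bound. □

## 4 Discussion

It may seem natural to prove first that the hypothesis agrees with the table, as is done for learners with suffix-closed experiments. For AL\* that statement is false.

**Example 1.** Let $\Sigma=\{a\}$ and $L=\{\epsilon,a,aa\}$. The first hypothesis accepts every word. On the counterexample $aaa$, the suffixes $aa$ and $aaa$ join $E$, while $a$ is old and is discarded. One Add step gives $P=\{\epsilon,a\}$ and the following closed table.

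| | $\epsilon$ | $aa$ | $aaa$ |
|---|---|---|---|
| $\epsilon$ | 1 | 1 | 0 |
| $a$ | 1 | 0 | 0 |
| $aa$ | 1 | 0 | 0 |

Both states are accepting, and the first column forces $b_s(1,1)=1$ for every $s\in S$. So the hypothesis again accepts every word, although the table records that $aaa\notin L$. The teacher may now repeat $aaa$. Theorem 1 still guarantees progress, and indeed the suffix $a$, with column $(1,1,0)$, has become new.

The proofs use only two facts about $\mathbb B_+$: it contains the variables, and it is closed under substitution. They therefore apply unchanged to single variables, to disjunctions and to conjunctions, which give the deterministic, non-deterministic and universal instances of the scheme XL\* of [Angluin *et al.*, 2015]. They also apply to formulas with negation. The extension to Boolean automata suggested in that paper thus has the same query bounds.

Our claim of simplicity concerns the steps that the proof removes: the minimality assumption of the original key theorem, the algebra of rows and the consistency argument of [van Heerdt *et al.*, 2017], and the normal forms and faithfulness theorem of [Kinoshita and Waga, 2026]. The last two works also have aims beyond AL\*. We cannot compare line by line with the omitted original proof, which may be close to our proof of Theorem 1. Nor have we made such a comparison with the full texts of [Berndt *et al.*, 2017] and the survey [Fisman, 2018].
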